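# What Typical Quantum Interpolants Learn: Low Rank in Place of Minimum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** With more features than data points, classical linear regression selects the minimum norm least square (MNLS) estimator. A variational quantum circuit with the same features may select another solution. Thabet, Monbroussou, Mamon and Landman asked when this happens and whether it helps generalization. We answer both questions for the typical solution of a generic circuit: an $n$-qubit re-uploading model with Haar-random trainable blocks, conditioned on fitting the data. Each block has $4^n$ parameters. We prove that this model learns a target from polynomially many samples if and only if the target is approximated by the same circuit with blocks of polynomial rank. In that case, all but a fraction $e^{-2^n}$ of the circuits that fit the data generalize. With one Pauli encoding layer, normalized Fourier series with $s$ terms are learned to constant accuracy from $O(sn)$ samples, whereas every kernel method needs $\Omega(3^n)$. With more layers, the model learns non-concentrated functions that no polynomial set of Fourier features approximates. When the labels are weak enough, it reduces to the MNLS. The main tool is a bound on the volume of overfitting circuits whose exponent is proportional to $2^n$. The separations concern sample complexity, and we do not claim efficient training.

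## I. Introduction

A variational quantum circuit (VQC) is a linear model in a feature space fixed by its data encoding [2]. A classical learner can run a regression on the same features, or on a random subset of them [3, 4]. When the features outnumber the data points, many weight vectors fit the data, and the comparison depends on which one each learner selects.

Thabet, Monbroussou, Mamon and Landman [1] built a framework on this observation. Classical regression selects the MNLS, which random features approximate when the kernel matrix is well conditioned. A quantum model must therefore land elsewhere to escape this dequantization. They showed that Haar-random circuits can have weight vectors exponentially longer than the MNLS. These circuits are untrained, however, and their outputs are exponentially close to zero. It was left open what they become once they fit the data, and whether they then generalize better than the MNLS.

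Earlier work gives little reason to expect that they do. The outputs of Haar-random circuits converge to a Gaussian process [5], and conditioning a Gaussian process on data gives a kernel predictor. Experiments with random interpolating circuits that encode the data first found a poor inductive bias for the expressive ones [6]. Separations from kernel methods are known for circuits designed for the task [7]. Other studies treat convergence rates [8] and double descent [9]. Generalization bounds that count gates [10] or use PAC-Bayesian channel norms [11] are exponential in $n$ for generic blocks. Uniform bounds cannot help, because such circuits also fit random labels [12].

For classical networks, the volume of parameter space has been proposed as an explanation of generalization [13]. The closest result to ours is by Buzaglo et al. [14], who prove that random interpolating networks generalize when a narrow teacher exists. Their sample bound is the logarithm of the inverse prior mass of the teacher, and it grows linearly with the width of the student. For a quantum circuit the width is $2^n$.

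In this work, we determine up to polynomial factors how many samples a random interpolating circuit needs for each target. The answer is the smallest *rank* of the trainable blocks with which the circuit can approximate that target. This holds for any encoding and any polynomial number of layers. In particular, the Haar-random re-uploading model of [1], once conditioned on the data, can be exponentially more sample efficient than the MNLS of every kernel. The positive result also covers the interpolant closest to a random initialization, and the equilibrium of noisy gradient descent. It does not cover plain gradient descent.

The proof encodes a perturbation of all the blocks in one quantum state on polynomially many qubits, using a non-unitary variant of the swap trick of [15]. Quantum states can be learned from few samples [16, 17], so the circuits near any fixed circuit generalize. Concentration of the Haar measure turns this local statement into a global one. Combining uniform convergence with a metric distance between prior and posterior is an idea that also appears in [18].

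## II. Results

### A. Setup and notations

Let $N=2^n$. We consider models with $L\ge1$ encoding layers,

$$
f_V(x)=\langle\psi_V(x)|O|\psi_V(x)\rangle,\qquad |\psi_V(x)\rangle=V_LS_L(x)V_{L-1}\cdots V_1S_1(x)V_0|0^n\rangle. \tag{1}
$$

The observable $O$ is a Pauli string other than the identity. The encodings $S_\ell(x)$ are arbitrary unitaries depending measurably on $x$. The trainable blocks $V=(V_0,\dots,V_L)$ range over $U(N)^{L+1}$, and $\nu$ is the product Haar measure. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt or Euclidean norm, and $\operatorname{dist}(V,W)^2=\sum_\ell\|V_\ell-W_\ell\|_2^2$. The letters $C,c$ denote positive universal constants that may change between statements.

We call (1) a *Fourier model* if each $S_\ell(x)$ is diagonal with entries $e^{i\lambda_{\ell,a}\cdot x}$. Then $f_V(x)=\sum_{\omega\in\Omega}c_\omega e^{i\omega\cdot x}$ for a fixed spectrum $\Omega$. The *Pauli encoding* is $S(x)=\bigotimes_{j=1}^nT(x_j)$, where $T(x_j)=\operatorname{diag}(1,e^{ix_j})$. The Fourier model with $L=1$ is the re-uploading model of [1].

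The dataset consists of $M$ i.i.d. pairs $(x_i,y_i)$ with $|y_i|\le1$. The inputs have law $\mu$, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. The empirical and true risks are

$$
\mathcal L(f)=\frac1M\sum_{i=1}^M(f(x_i)-y_i)^2,\qquad \mathcal R(f)=\mathbb E\,(f(x)-y)^2 .
$$

Let $\mathcal V_t=\{V:\mathcal L(f_V)\le t^2\}$. A **typical interpolant** at tolerance $t$ is a circuit drawn from

$$
\nu_t=\nu(\,\cdot\mid\mathcal V_t).
$$

Thus every circuit that fits the data receives the same weight. The notations are collected in Appendix A.

### B. Bias of classical linear regression

The same rule gives the MNLS for a classical model $\beta^\top\phi(x)$ with $\phi(x)\in\mathbb R^p$ and $\|\phi(x)\|_2=1$. Let $\Phi$ be the data matrix and suppose that $K=\Phi\Phi^\top$ is invertible. A vector $\beta\sim\mathcal N(0,I/N)$ conditioned on $\Phi\beta=y$ has the form

$$
\beta=\beta_{\rm MNLS}+u,\qquad \beta_{\rm MNLS}=\Phi^\top K^{-1}y,
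$$

where $u$ is a centered Gaussian vector orthogonal to the rows of $\Phi$. Its mean squared norm $(p-M)/N$ can be exponentially large, yet it changes each prediction by at most $N^{-1/2}$ in root mean square. A large weight norm is thus compatible with predicting like the MNLS, and we need a finer notion of bias.

### C. Low-rank models

A **rank-$\chi$ model** is a function $f_A$ obtained from (1) by replacing each $V_\ell$ with a matrix $A_\ell$ such that $\|A_\ell\|\le1$ and $\operatorname{rank}A_\ell\le\chi$. The subspaces on which these matrices act are arbitrary and are unknown to the learner. We write $\mathcal L_\chi$ for the least empirical risk of a rank-$\chi$ model.

**Proposition 1.** *Consider a Fourier model, and let $0<\zeta\le1$.*

1. *If $L=1$, every rank-$\chi$ model satisfies $\sum_\omega|c_\omega|\le\sqrt\chi$.*
2. *If $L=1$, every real series on $\Omega$ with $\sum_\omega|c_\omega|\le1$ and $s\le N/2$ nonzero coefficients is a rank-$s$ model. Without the sparsity assumption, the series is within $\zeta$ in $\|\cdot\|_\mu$ of one with $\sum_\omega|c_\omega|\le1$ and at most $2\lceil\zeta^{-2}\rceil$ nonzero coefficients.*
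3. *For any $L$, every rank-$\chi$ model is within $\zeta$ in $\|\cdot\|_\mu$ of a classical model that multiplies $\chi\times\chi$ matrices computed from $\operatorname{poly}(\chi,L,1/\zeta)$ Fourier features.*

For one layer, low rank therefore corresponds to a small $\ell_1$ norm of the Fourier coefficients. For more layers, it gives a tensor network of small bond dimension, similar to the surrogates of [19]. The proof is in Appendix F.

## III. Bias of typical quantum models

### A. Overfitting circuits are very rare

Define

$$
\Gamma=\frac Mn\quad\text{if }L=1,\qquad \Gamma=\frac1L\sqrt{\frac Mn}\quad\text{if }L\ge2 .
$$

**Theorem 1.** *Let $0<\epsilon\le1$ and $\epsilon^2\Gamma\ge C$. With probability at least $1-2e^{-M\epsilon^2/32}$ over the dataset,*

$$
\nu\{V:\mathcal R(f_V)>\mathcal L(f_V)+\epsilon\}\le2\exp(-c\,\epsilon^2\,\Gamma\,N). \tag{2}
$$

For a general prior, Hoeffding's inequality gives only $\exp(-c\epsilon^2M)$, the estimate behind the usual Occam and PAC-Bayes bounds. That is too weak here, since fitting even one label of order one has probability $e^{-\Omega(N)}$ under $\nu$. The factor $N$ in (2) makes the two volumes comparable. The proof is in Appendix B.

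### B. Low-rank targets are learned

For a rank $\chi$ and a slack $\eta$, set

$$
h=2\chi(L+1)\ln\frac{12(L+1)}{\eta}.
$$

We show in Appendix C that the circuits imitating a given rank-$\chi$ model have volume at least $\frac12e^{-hN}$. Comparing this with (2) gives the main result.

**Theorem 2.** *Let $0<\epsilon\le1$, let $30(L+1)\sqrt{\chi/N}\le\eta\le1$, and suppose that $\epsilon^2\Gamma\ge Ch$. With probability at least $1-2e^{-M\epsilon^2/32}$ over the dataset, every $t\ge\sqrt{\mathcal L_\chi}+\eta$ satisfies*

$$
\nu_t\{V:\mathcal R(f_V)>t^2+\epsilon\}\le e^{-N}.
$$

The condition on the sample size holds as soon as

$$
M\ge\frac{C\,n\chi\ln(2/\eta)}{\epsilon^2}\quad(L=1),\qquad M\ge\frac{C\,n\chi^2L^4\ln^2(2L/\eta)}{\epsilon^4}\quad(L\ge2). \tag{3}
$$

The labels may be noisy. If they come from a rank-$\chi$ model, we can take $t=\eta$, and an exponentially small tolerance costs only a polynomial factor in $M$.

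Two other selection rules behave in the same way. The first is the direct analogue of the MNLS, which is the interpolant closest to the initialization $\beta=0$. The second is the stationary law of Langevin dynamics on the blocks.

**Corollary 1.** *Assume the hypotheses of Theorem 2.*

1. *Draw $W\sim\nu$ independently of the data, and let $t\ge\sqrt{\mathcal L_\chi}+\eta$. Except with probability $e^{-M\epsilon^2/32}+e^{-N}$, every point $V$ of $\mathcal V_t$ closest to $W$ satisfies $\mathcal R(f_V)\le t^2+\epsilon$.*
2. *Suppose also that $\epsilon^3\Gamma\ge Ch$. Draw $V$ with density proportional to $\exp(-(h+2)N\mathcal L(f_V)/\epsilon)$ with respect to $\nu$. Except with probability $2e^{-M\epsilon^2/32}+2e^{-N}$, we have $\mathcal R(f_V)\le\mathcal L_\chi+4\eta+2\epsilon$.*

### C. Only low-rank targets are learned

The MNLS lies in the span of the training features. A typical quantum interpolant obeys a similar constraint at every layer. Let $P_\ell$ project onto the span of the $M$ training states entering the block $V_\ell$, and set $A_\ell=V_\ell P_\ell$. This defines a rank-$M$ model $f_A$ that depends on $V$.

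**Theorem 3.** *Fix a dataset with $M\le N/2$ and $\nu(\mathcal V_t)>0$. For every input $x$,*

$$
\mathbb E_{V\sim\nu_t}\,|f_V(x)-f_A(x)|^2\le\frac{25(L+1)^2M}{N}.
$$

Unlike the classical row space, the projectors $P_\ell$ depend on the earlier blocks, and so they adapt to the labels.

Theorems 2 and 3 combine into a characterization. Let the labels be $y=f^*(x)$. Define $\chi_\zeta$ as the least rank of a model with $\|f_A-f^*\|_\mu\le\zeta$. Define $M_\zeta$ as the least sample size for which, at some tolerance, a typical interpolant exists and satisfies $\|f_V-f^*\|_\mu\le\zeta$ with probability at least $1/2$. Both minima are taken over positive integers.

**Corollary 2.** *Let $0<\zeta\le1$.*

1. *If $M_\zeta\le c\zeta^2N/L^2$, then $M_\zeta\ge\chi_{2\zeta}$.*
2. *If $\chi=\chi_{\zeta/8}\le c\zeta^2N/L^2$, then $M_\zeta\le Cn\chi\,\zeta^{-4}\ln(2/\zeta)$ for $L=1$, and $M_\zeta\le Cn\chi^2L^4\zeta^{-8}\ln^2(2L/\zeta)$ for $L\ge2$.*

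*In particular, for a family of targets with $L\le\operatorname{poly}(n)$, the sample size $M_\zeta$ is polynomial at every inverse-polynomial accuracy if and only if the rank $\chi_\zeta$ is.*

Both results are proved in Appendix D.

### D. Weak labels give back the MNLS

The kernel associated with the untrained circuit is

$$
k(x,x')=\prod_{\ell=1}^L\left|\tfrac1N\operatorname{Tr}S_\ell(x)^\dagger S_\ell(x')\right|^2 .
$$

For a Fourier model, it weights each frequency by its redundancy. Let $f_{\rm MNLS}$ be the MNLS for this kernel, and let $\kappa>0$ be the least eigenvalue of its matrix $K$ on the training inputs.

**Theorem 4.** *Let $\Lambda=(2ML/\kappa)^C$. Suppose that $\|y\|_2\le\gamma$ with $N^{-1/4}\le\gamma\le1/\Lambda$, and set $t=\gamma^2/\sqrt M$. For every input $x_0$,*

$$
\nu_t\left\{V:|f_V(x_0)-f_{\rm MNLS}(x_0)|>\Lambda\gamma^{3/2}\right\}\le e^{-N^{1/4}}.
$$

The difference is negligible at the scale of the labels when $\gamma\ll\Lambda^{-2}$. So the quantum and classical models agree for weak labels, and the disagreement in the next section arises outside the Gaussian regime. The proof is in Appendix E.

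## IV. Examples of separation

### A. Simple quantum model

The first example of [1] has no trainable block before the encoding. It takes the form $f_V(x)=\langle\varphi(x)|V^\dagger OV|\varphi(x)\rangle$ for fixed states $\varphi(x)$.

The proof of Theorem 3 applies to this single block. It shows that a typical interpolant is within $5\sqrt{M/N}$, in root mean square, of $\langle\varphi(x)|X|\varphi(x)\rangle$. Here $X=PV^\dagger OVP$, so $\|X\|_2^2\le M$. This is a linear model of small norm for the feature map $|\varphi(x)\rangle\langle\varphi(x)|$. Least squares over that ball matches its risk up to $\epsilon$ with $O(M^2/\epsilon^2)$ samples [20]. Despite its large weight norm, this architecture gains at most a polynomial factor over kernel regression.

### B. Re-uploading model with one layer

A trainable block before the encoding changes the conclusion.

**Theorem 5.** *Take the Pauli encoding with $L=1$, inputs uniform on $[0,2\pi]^n$, and labels $y=f^*(x)$.*

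1. *Let $f^*$ be a real series on $\{-1,0,1\}^n$ with $s$ nonzero coefficients and $\sum_\omega|c_\omega|\le1$. Let $0<\epsilon\le1$, $60\sqrt{s/N}\le\eta\le1$ and $M\ge Csn\ln(2/\eta)/\epsilon^2$. Except with probability $2e^{-M\epsilon^2/32}+e^{-N}$, a typical interpolant at tolerance $\eta$ satisfies $\|f_V-f^*\|_\mu^2\le\eta^2+\epsilon$.*
2. *Suppose that a learner outputs a function in a $D$-dimensional space chosen without seeing the labels. Averaged over the targets $\cos(\omega\cdot x)$ with $\omega\in\{-1,0,1\}^n\setminus\{0\}$, its squared error is at least $\frac12-\frac{D}{3^n-1}$.*

The second item is the standard dimension argument [21]. It covers regression on $D$ random features and, with $D=M$, the MNLS and ridge regression for every kernel. The gap is $O(n)$ samples against $\Omega(3^n)$. On these targets the quantum interpolant has constant variance, so $\|\beta_Q\|_2^2=\Omega(3^n)$ in the normalization of [1]. It is both far from the MNLS and close to the ground truth, which is the situation that [1] singles out as favorable.

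### C. Re-uploading model with many layers

The previous targets have a few dominant frequencies, so random features aligned with the target would succeed [4]. With more layers, even this fails.

**Theorem 6.** *Take the Pauli encoding with $L=n$ layers and uniform inputs. There is a rank-$2$ target $g$ with the following property. If $M\ge Cn^5\ln^2n$, then with probability tending to one as $n\to\infty$, a typical interpolant at tolerance $1/20$ satisfies:*

1. *$\|f_V-g\|_\mu\le1/10$;*
2. *$\operatorname{Var}_x f_V(x)\ge4/25$;*
3. *$\|f_V-f\|_\mu\ge1/4$ for every linear combination $f$ of at most $2^{n-2}$ features $e^{i\omega\cdot x}$ with $\omega\in\mathbb Z^n$.*

The target is a variant of the Rudin–Shapiro construction. Theorems 5 and 6 are proved in Appendix F.

## V. Discussion

### A. The role of concentration

Concentration of the Haar measure causes barren plateaus [22], and it makes the random models of [1] unusable. Here it also acts as a regularizer. A set of volume $e^{-hN}$ lies within distance $O(\sqrt h)$ of most circuits, although the group has diameter of order $\sqrt{LN}$. Within that distance, a block can change appreciably in only a few directions. This is the origin of the bias toward low rank.

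The argument also applies when each block acts on $n$ qubits of a larger register, which includes circuits of polynomial size with logarithmic blocks. The general case of Lemma 1 does not use the size of the register, so Theorem 1 holds with $\Gamma=\sqrt{M/n}/L$.

### B. Open questions

The main question is algorithmic. Lemma 1 controls the generalization gap of any optimizer that stays near its initialization. It does not show that gradient descent fits the data within that distance. A general procedure that samples and evaluates typical interpolants in time $\operatorname{poly}(n)$ is unlikely to exist: on inputs in $\{0,\pi\}^n$, it would learn parities with noise. It would be useful to identify the targets for which noisy gradient descent equilibrates quickly.

Our separations are from kernel methods and Fourier surrogates. By Theorem 3 and Proposition 1, a typical interpolant of a Fourier model on polynomially many points has a classical approximation of polynomial size. An advantage over all classical learners would have to come from other encodings, or from the difficulty of finding that approximation.

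For $L\ge2$, we do not know whether the sample size grows like $\chi$ or like $\chi^2$. Our bounds also say nothing about fitting noisy labels below the noise level.

## VI. Conclusion

We have characterized the inductive bias that a generic re-uploading circuit inherits from its parameter space. For weak labels, its typical interpolant is the MNLS. In general, it learns from polynomially many samples exactly those targets that the circuit approximates with blocks of polynomial rank. One trainable block on each side of the encoding is already enough for an exponential gain in sample complexity over every kernel method.

## Appendix A: Notations and standard results

| Notation | Object | Notation | Object |
|---|---|---|---|
| $n$, $N$ | Number of qubits, $2^n$ | $\mathcal L$, $\mathcal R$ | Empirical and true risks |
| $L$ | Number of encoding layers | $\nu$, $\nu_t$ | Haar measure, conditioned Haar measure |
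| $M$ | Size of the dataset | $\mathcal V_t$ | Circuits with $\mathcal L\le t^2$ |
| $\chi$ | Rank of the blocks | $\Gamma$, $h$ | Exponents defined in Section III |

If $A$ and $A'$ are tuples of contractions, replacing one block at a time gives

$$
|f_A(x)-f_{A'}(x)|\le2\sum_\ell\|A_\ell-A'_\ell\|. \tag{4}
$$

**Fact 1** ([23], Corollary 17). If $F:U(N)^{L+1}\to\mathbb R$ is $1$-Lipschitz for $\operatorname{dist}$, then $\nu\{F\ge\mathbb EF+a\}\le e^{-Na^2/12}$ for all $a\ge0$.

Apply this to $\pm F$ with $F=\operatorname{dist}(\cdot,\mathcal G)$, and let $a=\mathbb EF$. We get $\nu(\mathcal G)\le e^{-Na^2/12}$ and $\nu\{F\ge B\}\le e^{-N(B-a)_+^2/12}$. Since $a^2+(B-a)_+^2\ge B^2/2$,

$$
\nu(\mathcal G)\;\nu\{V:\operatorname{dist}(V,\mathcal G)\ge B\}\le e^{-NB^2/24}. \tag{5}
$$

Below, $\sigma_1,\dots,\sigma_M$ are independent uniform signs.

**Fact 2** ([24], Theorem 4.1.1). If $E_1,\dots,E_M$ are $d\times d$ matrices with $\|E_i\|\le1$, then $\mathbb E\|\sum_i\sigma_iE_i\|\le\sqrt{2M\ln(2d)}$.

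**Fact 3** ([20]). Let $\mathcal F$ be a fixed class of functions with values in $[-1,1]$. Suppose that

$$
\operatorname{Rad}(\mathcal F):=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1M\sum_i\sigma_if(x_i)\le\frac{\epsilon}{16}
$$

for all inputs. Then $\sup_{f\in\mathcal F}(\mathcal R(f)-\mathcal L(f))\le\epsilon$, except with probability $e^{-M\epsilon^2/32}$.

Indeed, the loss is $4$-Lipschitz with values in $[0,4]$. Symmetrization and contraction bound the mean of the supremum by $\epsilon/2$, and McDiarmid's inequality gives the tail.

## Appendix B: Volume of overfitting circuits

**Lemma 1.** *Fix $W\in U(N)^{L+1}$ and $B\ge1$, and let $\mathcal F=\{f_V:\operatorname{dist}(V,W)\le B\}$. For all inputs, $\operatorname{Rad}(\mathcal F)\le100B/\sqrt\Gamma$.*

*Proof for $L=1$.* Let $v=V_0|0^n\rangle$ and $\Delta=V_1^\dagger OV_1-W_1^\dagger OW_1$, so that $\|\Delta\|_2\le2B$. With $S=S_1(x)$,

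$$
f_V(x)=\langle v|S^\dagger W_1^\dagger OW_1S|v\rangle+\operatorname{vec}(\Delta)^\top(\bar S\otimes S)(\bar v\otimes v).
$$

In each term, the matrix has norm one and does not depend on $V$, while the vectors do not depend on $x$. Fact 2 gives

$$
\operatorname{Rad}(\mathcal F)\le\sqrt{\frac{2\ln(2N)}M}+2B\sqrt{\frac{2\ln(2N^2)}M}\le6B\sqrt{\frac nM}.
$$

*Proof for general $L$.* Let $0<\tau\le1/(L+1)$, and set $\delta=\tau/(3B^2)$ and $m_*=\lfloor\delta^{-2}\rfloor$. Then $\delta\le\tau$ and $m_*\ge2L+2$.

**Step 1: rounding.** For $V$ in the ball, diagonalize

$$
W_\ell^\dagger V_\ell=\sum_je^{i\theta_{\ell j}}|u_{\ell j}\rangle\langle u_{\ell j}|,\qquad|\theta_{\ell j}|\le\pi .
$$

Since $|\theta|\le\frac\pi2|e^{i\theta}-1|$, we have $\sum_{\ell,j}\theta_{\ell j}^2\le3B^2$. Set to zero the phases of modulus at most $\tau$, and round the others toward zero to multiples of $\delta$. Each phase moves by at most $\tau$. By (4), the resulting circuit $V'$ satisfies

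$$
|f_V(x)-f_{V'}(x)|\le2(L+1)\tau\quad\text{for all }x .
$$

The moduli of the remaining phases sum to at most $3B^2/\tau=1/\delta$. Hence each $W_\ell^\dagger V'_\ell$ is a product of commuting gates

$$
G_\pm(u)=I+(e^{\pm i\delta}-1)|u\rangle\langle u|,
$$

and the total number of gates over all blocks is some $m\le m_*$. In each block we put the $+$ gates first. The *pattern* $\mathfrak p$ of $V'$ lists the number of gates of each sign in each block. It consists of $2L+2$ nonnegative integers with sum at most $m_*$, so there are at most $2^{m_*+2L+2}\le4^{m_*}$ patterns.

**Step 2: moving the unknown vectors into a state.** On $\mathbb C^N\otimes\mathbb C^N$, define $F_\pm=I+(e^{\pm i\delta}-1)\,\mathrm{SWAP}$. Then

$$
G_\pm(u)=(I\otimes\langle u|)\,F_\pm\,(I\otimes|u\rangle). \tag{6}
$$

The operator $F_\pm$ is normal, with eigenvalues $e^{\pm i\delta}$ and $2-e^{\pm i\delta}$. Therefore $\|F_\pm\|^2=5-4\cos\delta\le1+2\delta^2$.

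The expression (1) for $f_{V'}(x)$ contains $2m$ gates of the form $G_\pm(u)$, half in the ket and half in the bra. Apply (6) to each of them, with a new register each time. Each new register is touched by only one operator $F_\pm$, so its bra and ket can be moved to the ends of the product. This gives the exact identity

$$
f_{V'}(x)=\langle\mathbf u|E_{\mathfrak p}(x)|\mathbf u\rangle .
$$

Here $\mathbf u$ is the tensor product of the $2m$ unit vectors, and it does not depend on $x$. The operator $E_{\mathfrak p}(x)$ is the partial matrix element $\langle0^n|\cdots|0^n\rangle$ of a product of the $F_\pm$, the $W_\ell$, the $S_\ell(x)$, their adjoints and $O$. It depends on $V$ only through the pattern, and

$$
\|E_{\mathfrak p}(x)\|\le(1+2\delta^2)^m\le e^2 .
$$

**Step 3: counting dimensions.** Let $E(x)=\bigoplus_{\mathfrak p}E_{\mathfrak p}(x)$. Every $f_{V'}$ is the expectation of this one operator in a unit vector independent of $x$. Its dimension satisfies $d\le(4N^2)^{m_*}$, so $\ln(2d)\le4n/\delta^2$. By Fact 2,

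$$
\operatorname{Rad}(\mathcal F)\le2(L+1)\tau+\frac{e^2}{\delta}\sqrt{\frac{8n}M}\le2(L+1)\tau+\frac{63B^2}{\tau}\sqrt{\frac nM}.
$$

The choice $\tau=B(n/M)^{1/4}/\sqrt{L+1}$ gives

$$
\operatorname{Rad}(\mathcal F)\le65B\sqrt{L+1}\,(n/M)^{1/4}\le100B\sqrt L\,(n/M)^{1/4}.
$$

If this $\tau$ exceeds $1/(L+1)$, the bound exceeds one and holds trivially. ∎

**Proof of Theorem 1.** Let $B=\epsilon\sqrt\Gamma/1600$, which is at least one when $C$ is large enough. Call $W$ *good* for a dataset if every $V$ with $\operatorname{dist}(V,W)\le B$ satisfies $\mathcal R(f_V)\le\mathcal L(f_V)+\epsilon$.

By Lemma 1 and Fact 3, each fixed $W$ is good except with probability $e^{-M\epsilon^2/32}$. By Fubini's theorem and Markov's inequality, the set $\mathcal G$ of good circuits has $\nu(\mathcal G)\ge1/2$, except with probability $2e^{-M\epsilon^2/32}$. Every circuit in the set (2) is at distance at least $B$ from $\mathcal G$. By (5), that set has measure at most $2e^{-NB^2/24}$. ∎

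## Appendix C: Volume of low-rank solutions

We first show that amplitude scrambled by a Haar unitary has almost no effect on the output. For a projector $\Pi$, a *scrambler outside $\Pi$* is a random unitary that is the identity on the range of $\Pi$ and Haar distributed on its orthogonal complement.

**Lemma 2.** *Let $\Pi_1,\dots,\Pi_q$ be projectors of rank at most $r$, with $1\le r\le N/2$, and let $R_j$ be independent scramblers outside $\Pi_j$. Fix unitaries $U_j$, a unit vector $\xi$, and a traceless Hermitian $O'$ with $\|O'\|\le1$. Set*

$$
\psi=R_qU_q\cdots R_1U_1\xi,\qquad\tilde\psi=\Pi_qU_q\cdots\Pi_1U_1\xi .
$$

*Then $\mathbb E\,|\langle\psi|O'|\psi\rangle-\langle\tilde\psi|O'|\tilde\psi\rangle|^2\le25q^2r/N$.*

*Proof.* Let $\varphi_j$ be the state entering $R_j$, and write $R_j\varphi_j=\Pi_j\varphi_j+w_j$. Given the earlier scramblers, $w_j$ is uniform on a sphere of radius at most one, in a subspace of dimension $N_j\ge N/2$.

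Let $z_j=\Pi_j\varphi_j-\Pi_jU_j\cdots\Pi_1U_1\xi$. Then $z_1=0$ and $z_{j+1}=\Pi_{j+1}U_{j+1}(z_j+w_j)$. Since $\mathbb E\|\Pi_{j+1}U_{j+1}w_j\|_2^2\le2r/N$, the root mean square of $\|z_q\|_2$ is at most $(q-1)\sqrt{2r/N}$. Replacing $\tilde\psi$ by $\Pi_q\varphi_q$ therefore changes the expectation value by at most $2(q-1)\sqrt{2r/N}$ in root mean square.

It remains to add $w_q$. The cross term $2\operatorname{Re}\langle\Pi_q\varphi_q|O'|w_q\rangle$ has root mean square at most $2\sqrt{2/N}$. Let $O''$ be the compression of $O'$ to the complement of $\Pi_q$. As $O'$ is traceless, $|\operatorname{Tr}O''|\le r$. The second moment formula for a uniform unit vector gives

$$
\mathbb E\langle w_q|O'|w_q\rangle^2\le\frac{(\operatorname{Tr}O'')^2+\operatorname{Tr}O''^2}{N_q(N_q+1)}\le\frac{r^2+N_q}{N_q^2}\le\frac{4r}N .
$$

The three contributions sum to at most $5q\sqrt{r/N}$. ∎

**Lemma 3.** *Let $f_A$ be a rank-$\chi$ model, and let $30(L+1)\sqrt{\chi/N}\le\eta\le1$. For all inputs $x_1,\dots,x_M$,*

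$$
\nu\Big\{V:\frac1M\sum_i(f_V(x_i)-f_A(x_i))^2\le\eta^2\Big\}\ge\tfrac12e^{-hN}.
$$

*Proof.* The hypothesis implies $2\chi\le N$. Choose rank-$\chi$ projectors $P_\ell,Q_\ell$ with $A_\ell=Q_\ell A_\ell P_\ell$. Let $J_\ell$ be an isometry from the range of $P_\ell$ into the kernel of $Q_\ell$. Then

$$
Y_\ell=A_\ell+J_\ell(P_\ell-A_\ell^\dagger A_\ell)^{1/2}
$$

is an isometry on the range of $P_\ell$, and $Q_\ell Y_\ell=A_\ell$.

Set $\tau=\eta/(4L+4)$. The isometries from the range of $P_\ell$ into $\mathbb C^N$ lie in the unit ball, for the operator norm, of a real space of dimension $2\chi N$. By the volume bound for nets, they are covered by at most $(3/\tau)^{2\chi N}$ balls of radius $\tau$ centered at isometries. By unitary invariance, $V_\ell P_\ell$ has the same probability of lying in any such ball. Hence $\|V_\ell P_\ell-Y_\ell\|\le\tau$ with probability at least $(\tau/3)^{2\chi N}$. The blocks are independent, so the event

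$$
\mathcal E=\{V:\|Q_\ell V_\ell P_\ell-A_\ell\|\le\tau\text{ for all }\ell\}
$$

has measure at least $e^{-hN}$.

Put $A'_\ell=Q_\ell V_\ell P_\ell$. On $\mathcal E$, inequality (4) gives $|f_{A'}-f_A|\le\eta/2$. Now replace each $V_\ell$ by $R_\ell V_\ell R'_\ell$, with independent scramblers outside $Q_\ell$ and $P_\ell$ respectively. This preserves both $A'$ and the law $\nu(\cdot\mid\mathcal E)$. Lemma 2, applied for fixed $V$ with $q=2L+2$, yields

$$
\mathbb E\big[(f_V(x)-f_{A'}(x))^2\mid\mathcal E\big]\le100(L+1)^2\chi/N\le\eta^2/9 .
$$

By Markov's inequality, the average of this square over the $x_i$ is at most $\eta^2/4$ with conditional probability at least $1/2$. The triangle inequality finishes the proof. ∎

**Proof of Theorem 2.** Apply Lemma 3 to a rank-$\chi$ model attaining $\mathcal L_\chi$. By the triangle inequality, the set in that lemma is contained in $\mathcal V_t$, so $\nu(\mathcal V_t)\ge\frac12e^{-hN}$. A circuit in $\mathcal V_t$ with $\mathcal R(f_V)>t^2+\epsilon$ belongs to the set (2). On the event of Theorem 1, such circuits have $\nu_t$-measure at most $4\exp(hN-c\epsilon^2\Gamma N)$. This is at most $e^{-N}$ when $C$ is large enough. ∎

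**Proof of Corollary 1.** For item 1, take $B$ as in the proof of Theorem 1. The initialization $W$ is good except with probability $e^{-M\epsilon^2/32}$. By (5), it is within distance $B$ of $\mathcal V_t$ except with probability $2e^{hN-NB^2/24}\le e^{-N}$. When both events hold, every closest point lies in the ball around $W$ and satisfies the bound.

For item 2, let $b=(h+2)/\epsilon$. On the set of Lemma 3 we have $\mathcal L(f_V)\le\mathcal L_\chi+4\eta$. The normalizing constant of the density is thus at least $\frac12\exp(-hN-bN(\mathcal L_\chi+4\eta))$. It follows that $\mathcal L(f_V)>\mathcal L_\chi+4\eta+\epsilon$ has probability at most $2e^{hN-b\epsilon N}\le e^{-N}$. The normalized density is at most $e^{4bN}$, because $0\le\mathcal L\le4$. On the event of Theorem 1, the set (2) therefore has probability at most $2\exp(4bN-c\epsilon^2\Gamma N)\le e^{-N}$. ∎

## Appendix D: Structure of typical interpolants

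**Proof of Theorem 3.** Fix $\ell$, and replace $V_\ell$ by $V_\ell R_\ell$, where $R_\ell$ is a scrambler outside $P_\ell$. The projector $P_\ell$ depends only on $V_0,\dots,V_{\ell-1}$. Conditioning on the other blocks and using Haar invariance shows that this operation preserves $\nu$.

The operation also leaves every training state unchanged at every layer. It therefore preserves all the projectors, all the matrices $A_{\ell'}$, and the empirical risk. In particular, it preserves $\nu_t$.

Performing it for each $\ell$ in turn shows that if $V\sim\nu_t$, then $V'=(V_\ell R_\ell)_\ell$ also has law $\nu_t$ and has the same $A$. Given $V$, the scramblers are independent. Lemma 2, with $q=L+1$, $r=M$ and $O'=V_L^\dagger OV_L$, gives the stated bound on $\mathbb E|f_{V'}(x)-f_A(x)|^2$. ∎

**Proof of Corollary 2.** For item 1, take $M=M_\zeta$. By Theorem 3 and Markov's inequality, $\|f_V-f_A\|_\mu>\zeta$ has probability at most $25(L+1)^2M/(N\zeta^2)<1/2$. So some outcome has both $\|f_V-f^*\|_\mu\le\zeta$ and $\|f_V-f_A\|_\mu\le\zeta$. This gives a rank-$M$ model within $2\zeta$ of $f^*$.

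For item 2, Markov's inequality gives $\mathcal L_\chi\le\zeta^2/16$ with probability at least $3/4$. Apply Theorem 2 and (3) with $\eta=\zeta/4$, $t=\zeta/2$ and $\epsilon=\zeta^2/2$. Then $\|f_V-f^*\|_\mu^2\le3\zeta^2/4$ with probability at least $3/4-2e^{-M\zeta^4/128}-e^{-N}\ge1/2$. ∎

## Appendix E: Proof of Theorem 4

Write $a\lesssim a'$ if $a\le(2ML/\kappa)^{C'}a'$ for a universal $C'$, and note that $\kappa\le1$. We take the exponent in $\Lambda$ large enough that $\gamma$ is below each of the finitely many inverse polynomials needed. Put $m=M+1$ and $N'=N/2-m$. Since $N\ge\gamma^{-4}$, we have $N'\ge N/4$.

**Step 1: reduction to two small matrices.** Let $\varphi_0,\dots,\varphi_M$ be the states entering $V_L$ on the inputs $x_0,\dots,x_M$, and let $G$ be their Gram matrix. By polar decomposition, $\varphi_i=Jg_i$, where $J:\mathbb C^m\to\mathbb C^N$ is an isometry and the unit vectors $g_i$ are the columns of $G^{1/2}$. Thus

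$$
f_V(x_i)=\langle g_i|X|g_i\rangle,\qquad X=J^\dagger V_L^\dagger OV_LJ .
$$

Under $\nu$, the matrix $X$ is independent of $G$. Moreover, $(I+X)/2$ is an $m\times m$ corner of a uniformly random projector of rank $N/2$. Such a corner follows the Jacobi ensemble [25], which means that $X$ has density proportional to $\det(I-X^2)^{N'}$ on the Hermitian contractions. We will use

$$
\|X\|_2^2\le-\ln\det(I-X^2)\le\|X\|_2^2+\|X\|_2^4, \tag{7}
$$

where the upper bound requires $\|X\|_2^2\le1/2$.

**Step 2: regular Gram matrices.** Averaging over $V_{L-1},\dots,V_0$ in turn gives $|\mathbb EG_{ij}|^2=k(x_i,x_j)$. Each $G_{ij}$ is $2\sqrt L$-Lipschitz. Call $G$ *regular* if all its entries are within $\delta=\gamma\sqrt{960L/\kappa}$ of their means. By Fact 1, applied to real and imaginary parts,

$$
\nu\{G\text{ is not regular}\}\le4m^2e^{-10N\gamma^2/\kappa}. \tag{8}
$$

For regular $G$, the matrix $K_G=(|G_{ij}|^2)_{1\le i,j\le M}$ satisfies $\|K_G-K\|\le2M\delta\le\kappa/2$. Define

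$$
\alpha=K_G^{-1}y,\qquad X_G=\sum_{i=1}^M\alpha_i|g_i\rangle\langle g_i| .
$$

The matrix $X_G$ reproduces the labels exactly. We have $\|\alpha\|_2\le2\gamma/\kappa$ and $\|X_G\|_2^2=y^\top K_G^{-1}y\le2\gamma^2/\kappa$. The identity $K_G^{-1}-K^{-1}=K_G^{-1}(K-K_G)K^{-1}$ also gives

$$
|\langle g_0|X_G|g_0\rangle-f_{\rm MNLS}(x_0)|\lesssim\gamma^2 . \tag{9}
$$

**Step 3: $G$ stays regular after conditioning.** Fix a regular $G$. Every $X$ in the ball $\|X-X_G\|_2\le t$ has empirical risk at most $t^2$. By (7), on this ball,

$$
-\ln\det(I-X^2)\le\|X_G\|_2^2+b\gamma^3\quad\text{for some }b\lesssim1 .
$$

The support of $X$ lies in a ball of radius $\sqrt m$ in real dimension $m^2$. The ratio of the two volumes is at most $(\sqrt m/t)^{m^2}\le e^{1/\gamma}\le e^{N\gamma^3}$. Hence

$$
\nu(\mathcal V_t\mid G)\ge\exp\big(-N\gamma^3-N'(\|X_G\|_2^2+b\gamma^3)\big)\ge e^{-2N\gamma^2/\kappa}.
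$$

With (8), this gives $\nu(\mathcal V_t)\ge\frac12e^{-2N\gamma^2/\kappa}$. Under $\nu_t$, the matrix $G$ is therefore regular except with probability $8m^2e^{-8N\gamma^2/\kappa}\le\frac12e^{-N\gamma^3}$.

**Step 4: $X$ is close to $X_G$.** If $G$ is regular and $V\in\mathcal V_t$, then

$$
|\operatorname{Tr}X_G(X-X_G)|=\Big|\sum_i\alpha_i(f_V(x_i)-y_i)\Big|\le2\gamma^3/\kappa .
$$

Thus $\|X\|_2^2\ge\|X_G\|_2^2+\|X-X_G\|_2^2-4\gamma^3/\kappa$. Consider the part of $\mathcal V_t$ where

$$
\|X-X_G\|_2^2>(b+4/\kappa+12)\gamma^3 .
$$

By (7), the density there is at most $e^{-12N'\gamma^3}$ times its minimum on the ball of Step 3. Given $G$ and $\mathcal V_t$, this part has probability at most $e^{N\gamma^3-12N'\gamma^3}\le\frac12e^{-N\gamma^3}$.

Altogether, except with probability $e^{-N\gamma^3}\le e^{-N^{1/4}}$, the matrix $G$ is regular and $\|X-X_G\|_2\lesssim\gamma^{3/2}$. The theorem follows from (9). ∎

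## Appendix F: Fourier models

**Proof of Proposition 1.** For item 1, let $v=A_0|0^n\rangle$ and $X=A_1^\dagger OA_1$. Then

$$
f_A(x)=\sum_{a,b}\bar v_aX_{ab}v_b\,e^{i(\lambda_b-\lambda_a)\cdot x}.
$$

By the Cauchy–Schwarz inequality, $\sum_{a,b}|v_aX_{ab}v_b|\le\|X\|_2\le\sqrt\chi$.

For item 2, assign to each frequency $\omega$ of the series a pair $(a,b)$ with $\lambda_b-\lambda_a=\omega$. Use the reversed pair for $-\omega$, and a diagonal pair for $0$. Setting $\Theta_{ab}=c_\omega$ defines a Hermitian matrix supported on at most $s$ indices. On these indices, put

$$
w_a=\sum_b|\Theta_{ab}|,\qquad v_a=\sqrt{w_a},\qquad X_{ab}=\frac{\Theta_{ab}}{\sqrt{w_aw_b}}.
$$

Then $\|v\|_2\le1$. We also have $\|X\|\le1$, because

$$
|\langle z|X|z\rangle|\le\frac12\sum_{a,b}|\Theta_{ab}|\Big(\frac{|z_a|^2}{w_a}+\frac{|z_b|^2}{w_b}\Big)\le\|z\|_2^2 .
$$

Diagonalize $X=\sum_jd_j|u_j\rangle\langle u_j|$ with $d_j\ne0$. Since $s\le N/2$, we can choose orthonormal eigenvectors $o_j$ of $O$ with eigenvalues $\operatorname{sign}d_j$. The blocks $A_0=|v\rangle\langle0^n|$ and $A_1=\sum_j\sqrt{|d_j|}\,|o_j\rangle\langle u_j|$ realize the series.

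The sparse approximation is Maurey's sampling argument. A real series equals $\sum_\omega|c_\omega|\cos(\omega\cdot x+\arg c_\omega)$, which is a convex combination of these cosines and zero. The average of $\lceil\zeta^{-2}\rceil$ independent draws from this combination has mean squared error at most $\zeta^2$.

For item 3, write $A_\ell=X_\ell Y_\ell^\dagger$ with $N\times\chi$ contractions. The model depends on $x$ only through the product of the $\chi\times\chi$ contractions $Y_\ell^\dagger S_\ell(x)X_{\ell-1}$. By Cauchy–Schwarz, each of their entries is a Fourier series with coefficients of $\ell_1$ norm at most one. Sampling $D$ terms per entry gives a mean squared Hilbert–Schmidt error of at most $\chi^2/D$ per matrix. Clipping the singular values at one does not increase this error, since it is the projection onto the convex set of contractions. Replacing one factor at a time, as in (4), gives a total error of at most $2L\chi/\sqrt D$. ∎

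**Proof of Theorem 5.** By Proposition 1, the target is a rank-$s$ model. Item 1 is then Theorem 2 with $\mathcal L_s=0$ and $t=\eta$.

For item 2, the $(3^n-1)/2$ distinct functions $\sqrt2\cos(\omega\cdot x)$ are orthonormal. The squared norms of their projections onto a $D$-dimensional space sum to at most $D$. The average squared distance from $\cos(\omega\cdot x)$ to that space is therefore at least $\frac12-\frac D{3^n-1}$. ∎

**Proof of Theorem 6.** Let $H$ be the Hadamard gate, and define

$$
g(x)=\langle0|U(x)^\dagger ZU(x)|0\rangle,\qquad U(x)=HT(x_n)H\cdots HT(x_1)H .
$$

For $1\le\ell\le n$, let $J_\ell:\mathbb C^2\to\mathbb C^N$ send $|0\rangle$ to $|0^n\rangle$, and $|1\rangle$ to the basis state with a single $1$ in position $\ell$. Then $S(x)J_\ell=J_\ell T(x_\ell)$. Let $J_{n+1}$ be an isometry with $J_{n+1}^\dagger OJ_{n+1}=Z$. The blocks $A_0=J_1H|0\rangle\langle0^n|$ and $A_\ell=J_{\ell+1}HJ_\ell^\dagger$ show that $g$ is a rank-$2$ model.

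To compute its spectrum, write $g=\frac12\operatorname{Tr}(ZU^\dagger ZU)$ and use the matrices

$$
e_0=Z,\qquad e_1=\sqrt2\,|0\rangle\langle1|,\qquad e_{-1}=\sqrt2\,|1\rangle\langle0| .
$$

They form an orthonormal basis of the traceless matrices for the inner product $\frac12\operatorname{Tr}(A^\dagger A')$, and $T(x)^\dagger e_jT(x)=e^{ijx}e_j$. In this basis, the entries of conjugation by $H$ have squared moduli $\Xi_{00}=0$, $\Xi_{0j}=\Xi_{j0}=1/2$ and $\Xi_{jj'}=1/4$ for $j,j'\ne0$. Each frequency corresponds to one path of basis elements, so

$$
|c_\omega|^2=\Xi_{0\omega_1}\Xi_{\omega_1\omega_2}\cdots\Xi_{\omega_n0}\le2^{-n-1},\qquad c_0=0 .
$$

The sum of these squares is $a_{n+1}$, where $a_j=(\Xi^j)_{00}$. The matrix $\Xi$ is stochastic, so $a_{j+1}=(1-a_j)/2$, with $a_2=1/2$. Hence $a_j\in[1/4,1/2]$ for all $j\ge2$.

It follows that $g$ has standard deviation at least $1/2$. Its squared distance from any combination of $2^{n-2}$ features is at least $1/4-1/8=1/8$. Theorem 2, with $\chi=2$, $t=\eta=1/20$ and $\epsilon=3/400$, gives $\|f_V-g\|_\mu\le1/10$ with probability tending to one. The other two items follow from the triangle inequality, since $1/2-1/10=2/5$ and $1/\sqrt8-1/10>1/4$. ∎
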